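\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Cop}{\mathsf{C}}
\newcommand{\Que}{\mathsf{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\osc}{osc}
\newcommand{\parahead}[1]{\medskip\noindent\textbf{#1}}

\title{A canonical tester for basis-independent\\ properties of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

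\begin{document}
\maketitle

\begin{abstract}
Entropies, distances between states, and the entanglement of a small system with a large one do not depend on the basis chosen for the large system. Gur, Hsieh and Subramanian showed that the von Neumann entropy can be approximated within a constant factor using a number of queries sublinear in the dimension $n$, and suggested that other global properties might behave similarly. We study all basis-independent problems that must tolerate a small perturbation of their input. Let $\Delta$ be the operator-norm gap between the yes-instances and the no-instances. Up to logarithmic factors and an arbitrarily small change in the tolerance, we prove that:
\begin{itemize}
\item the copy complexity is $\Delta^{-2}$ in every dimension, for one state, for any fixed number of non-commuting states, and for bipartite states with one small side;
\item the purified query complexity is $\Delta^{-1}$ for every property of the spectrum, whereas in general it lies between $\Delta^{-1}$ and $\Delta^{-2}$ and both extremes occur.
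\end{itemize}
This is a non-commutative counterpart of Valiant's theorem on symmetric properties of distributions. It implies that, unlike entropy, the relative entropy and other standard divergences require $\widetilde\Omega(n)$ queries for every constant approximation factor.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Many of the central quantities of quantum information theory are unchanged by a change of basis. The entropy $S(\rho)=-\tr(\rho\log\rho)$ depends only on the spectrum of $\rho$. Trace distance, relative entropy and Holevo information are unchanged when all the states involved are rotated together. The entanglement of a qubit with its environment is unchanged by any unitary on the environment. In each case one hopes to estimate the quantity at far less than the cost of learning the input.

Gur, Hsieh and Subramanian \cite{GHS21} realised this hope for entropy. Given a unitary that prepares a purification of an $n$-dimensional state, their algorithm approximates $S(\rho)$ within a factor $\gamma>1$ using about $n^{1/2+1/(2\gamma^2)}$ queries. They concluded by suggesting that other global properties might also have sublinear algorithms, and proposed finding tight bounds for the multiplicative approximation of divergences.

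For probability distributions, the corresponding story has a general ending. The sublinear entropy estimator of Batu, Dasgupta, Kumar and Rubinfeld \cite{BDKR05} measures the large probabilities and ignores the arrangement of the small ones. Valiant \cite{Val11} proved that this strategy, which he called the canonical tester, is essentially optimal for \emph{every} continuous symmetric property of one or two distributions. The reason is a phenomenon he called low-frequency blindness: whatever the small probabilities reveal can be hidden by a slight perturbation of the input.

For quantum states, nearly tight bounds have recently been found for entropy and several other individual quantities \cite{FOW26,Wan26}. A general theorem faces an obstacle with no classical analogue. Non-commuting states have no joint spectrum, and they need not be close to a direct sum of small blocks. There is thus no histogram for an algorithm to learn, and no list of coordinates for a lower bound to treat one by one. We ask:

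\begin{center}
\emph{Is there a single parameter that determines the cost\\ of every basis-independent property of quantum states?}
\end{center}

\subsection{Main results}
For problems that tolerate small perturbations, we show that there is. Let $A=\C^a$ be a small register and $B=\C^n$ a large one. A \emph{problem} $\cP=(\cY,\cN)$ consists of two non-empty sets of states on $A\otimes B$, and the task is to decide which one contains the input. It is \emph{basis-independent} if both sets are closed under conjugation by $I\otimes U$ for every unitary $U$ on $B$. The case $a=1$ gives properties of the spectrum. A classical register $A$ gives joint properties of $a$ states (see Section~\ref{sec:models}).

The \emph{tolerant version} $\cP^\delta=(\cY^\delta,\cN^\delta)$ adds to each set all states within $\delta$ of it in trace norm. With $\|\cdot\|$ denoting the operator norm, we define the \emph{gap} of $\cP$ by
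\begin{equation}
\Delta(\cP)=\inf_{\rho\in\cY,\,\sigma\in\cN}\dist(\rho,\sigma),\qquad
\dist(\rho,\sigma)=\max\{\|\rho-\sigma\|,\ \|\rho_A-\sigma_A\|\}.
\end{equation}
The second term of the maximum vanishes for a single state and for tuples of states.

\subsubsection{Copy complexity}
Let $\Cop(\cP)$ be the number of copies of the input needed to solve $\cP$ with probability $2/3$, using arbitrary joint measurements. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:copies}
For every $a\ge1$ and $\delta\in(0,1)$ there are $c_1,c_2>0$ such that every basis-independent problem $\cP$, in every dimension $n$, satisfies
\[
\frac{c_1}{\Delta(\cP)^2\,\log^{10}(2/\Delta(\cP))}\ \le\ \Cop(\cP^\delta)\ \le\ \frac{c_2}{\Delta(\cP^{2\delta})^2}.
\]
One can take $c_2=O(a^2\delta^{-8})$ and $c_1=2^{-O(a/\delta)}$. For $a=1$ one can take $c_1=\Omega(\delta^9)$.
\end{theorem}

The upper bound is attained by one measurement, which depends on the problem only through its gap. Some tolerance is necessary for the lower bound: testing whether a state is exactly maximally mixed or far from it has gap $\Theta(1/n)$, but takes only $\Theta(n)$ copies \cite{OW15}.

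For a continuous quantity, tolerance is automatic, and we obtain the best achievable error. Write $\osc_F(\Delta)=\max\{|F(\rho)-F(\sigma)|:\dist(\rho,\sigma)\le\Delta\}$.

\begin{corollary}\label{cor:osc}
Fix $a$ and $\delta\in(0,1)$. Let $F$ be a real function of the state that is basis-independent and $1$-Lipschitz in trace norm, and let $0<\Delta\le1$. Then $O(\Delta^{-2})$ copies suffice to estimate $F$ with error $\frac12\osc_F(\Delta)+\delta$, and $\widetilde\Omega(\Delta^{-2})$ copies are necessary for error $\frac12\osc_F(\Delta)-2\delta$.
\end{corollary}

\subsubsection{Query complexity}
Let $\Que(\cP)$ be the complexity of $\cP$ in the purified query model used in \cite{GHS21}.

\begin{theorem}\label{thm:queries}
Fix $a$ and $\delta\in(0,1)$, and let $\cP$ be basis-independent.
\begin{enumerate}
\item[(i)] $\Que(\cP^\delta)=\widetilde\Omega(1/\Delta(\cP))$.
\item[(ii)] If $a=1$, then $\Que(\cP^\delta)=\widetilde O(1/\Delta(\cP^{2\delta}))$.
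\item[(iii)] If $a=2$ and $\delta$ is a small enough constant, then for every $n\ge2$ there is a basis-independent $\cP$ with $\Delta(\cP^{2\delta})=\Omega(1/n)$ and $\Que(\cP)=\Omega(n^2/\log n)$.
\end{enumerate}
\end{theorem}

Up to the change in tolerance, a property of the spectrum therefore has an $n^{1-\Omega(1)}$-query algorithm exactly when its gap is at least $n^{-1+\Omega(1)}$. For such properties, purified access always saves a square root over copies. By part (iii), this rule fails as soon as the side register holds one qubit.

\subsubsection{Divergences and entropies}
Finding a lower bound now amounts to exhibiting two inputs that are close in operator norm. This settles the question of \cite{GHS21} for the standard divergences.

\begin{corollary}\label{cor:div}
For every constant $\gamma>1$ there is $c>0$ such that the following holds. Suppose that $\rho_1,\rho_2\ge I/(2n)$ are $n$-dimensional states. Consider their relative entropy, trace distance, infidelity, or Jensen--Shannon divergence, and suppose it is promised to be at least $c$. Approximating it within a factor $\gamma$ takes $\widetilde\Theta(n)$ queries, or $\widetilde\Theta(n^2)$ copies.
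\end{corollary}

Thus a larger approximation factor does not lower the exponent for divergences. Section~\ref{sec:apps} works out two more examples. Any non-trivial estimate of the conditional entropy of one qubit given $B$ takes $\widetilde\Theta(n)$ queries. For the entropy itself the relevant gap is about $n^{-1/\gamma^2}$, which explains why it has a sublinear algorithm.

\subsection{Related work}
Table~\ref{tab} places our results among the closest earlier ones.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
 & \textbf{Problem} & \textbf{Copies} & \textbf{Purified queries}\\
\midrule
\cite{GHS21} & entropy, factor $\gamma$ & --- & about $n^{1/2+1/(2\gamma^2)}$ suffice\\
\cite{GL20,FOW26,Wan26} & entropy, small additive error & $\widetilde\Theta(n^2)$ & $\widetilde\Theta(n)$\\
This work & every tolerant problem, $a=1$ & $\widetilde\Theta(\Delta^{-2})$ & $\widetilde\Theta(\Delta^{-1})$\\
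This work & every tolerant problem, fixed $a$ & $\widetilde\Theta(\Delta^{-2})$ & $\widetilde\Omega(\Delta^{-1})$ and $O(\Delta^{-2})$\\
\bottomrule
\end{tabular}
\caption{Complexity of basis-independent problems. The last two rows allow a small change in the tolerance between the upper and lower bounds.}\label{tab}
\end{table}

Our model is Valiant's theorem \cite{Val11}, from which we take the plan of hiding the light part of the input by a small perturbation that matches moments. The use of polynomial approximation to match moments is familiar from \cite{WY16}. Corollary~\ref{cor:osc} is in the spirit of the modulus of continuity of Donoho and Liu \cite{DL91}.

Montanaro and de Wolf \cite{MdW16} describe weak Schur sampling as a quantum analogue of the canonical tester for one state. This identifies an optimal measurement, but not the number of copies it needs. Fanizza, O'Donnell and Wadhwa \cite{FOW26} proved nearly quadratic lower bounds for spectrum estimation, entropy estimation and rank testing. Wang \cite{Wan26} developed a framework giving bounds that are tight up to logarithms for entropies and other quantities. Sharper upper bounds appear in \cite{BST26,CGW26}. For those problems, these works have better logarithmic factors and better dependence on the precision than we do. We know of no earlier characterisation that covers all tolerant problems, or arbitrary joint properties of non-commuting states.

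Our algorithm combines two known ideas. One is tomography through random purification \cite{TWZ25,PSTW25}. The other is to transfer a basis-independent measurement between dimensions, as Lowe and Tan \cite{LT26} do for states of bounded rank. What we add is an analysis for states of arbitrary rank, most of whose mass may lie outside every small subspace. Our lower bound uses a second-moment comparison with the regular representation of the symmetric group, in the tradition of \cite{CHW07,OW15}. The new step is to apply it to a formal difference of two states, which need not be positive.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and notation}

Logarithms are to base $2$, the letter $C$ denotes an absolute constant that may change between occurrences, and a tilde hides polylogarithmic factors. An operator on $B$ acts on $A\otimes B$ by tensoring with the identity. For $x$ on $A\otimes B$ we write $x_A,x_B$ for its marginals. If $y$ acts on $A\otimes B'$, then $x\oplus y$ acts on $A\otimes(B\oplus B')$. Every $x\ge0$ satisfies $x\le a\,I_A\otimes x_B$, and hence
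\begin{equation}\label{eq:marg}
\|x\|\le a\|x_B\|.
\end{equation}

\subsection{Norms}
The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The Ky Fan norm $\|X\|_{(K)}$ is the sum of the $K$ largest singular values of $X$, padded with zeros if necessary. We also use the norm $|X|_K=\|XX^\dagger\|_{(K)}^{1/2}$, which is at most $\min\{\|X\|_2,\sqrt K\|X\|\}$. The standard inequality $\|XY^\dagger\|_{(K)}\le|X|_K|Y|_K$ gives
\begin{equation}\label{eq:factor}
\|(X+Y)(X+Y)^\dagger-XX^\dagger\|_{(K)}\le 2|X|_K|Y|_K+|Y|_K^2.
\end{equation}
We put $d_K(x,y)=\min_U\|x-UyU^\dagger\|_{(K)}$, where $U$ ranges over the unitaries on $B$.

\subsection{Input models}\label{sec:models}

\noindent\textbf{Purified queries.} The algorithm may apply a unitary that prepares a purification of $\rho$, as well as its inverse and their controlled versions. It must be correct for every such unitary, whatever the size of the purifying register.

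\parahead{Several states.} We encode a tuple $(\rho_1,\dots,\rho_a)$ as $\rho=\frac1a\sum_j|j\rangle\langle j|\otimes\rho_j$. Copies of the $\rho_j$ yield copies of $\rho$. Conversely, suppose that $\|\omega-\rho\|_1\le\delta\le1/(2a)$. Measuring $A$ in the state $\omega$ gives each $j$ with probability at least $1/(2a)$, and leaves a state $\omega_j$ with $\|\omega_j-\rho_j\|_1\le2a\delta$. Any two states $\omega,\omega'$ that are this close to encodings satisfy $\|\omega_j-\omega'_j\|\le4a\dist(\omega,\omega')$. Encoding therefore changes the copy complexity, the tolerance and the gap only by factors depending on $a$. So Theorem~\ref{thm:copies} also holds for tuples under simultaneous conjugation, with adjusted constants and with $\max_j\|\rho_j-\sigma_j\|$ in place of $\dist$.

\parahead{Invariant tests.} The $C^*$-algebra
\[
\cA_N=\mathrm{End}(A^{\otimes N})\otimes\C[\Sym_N]
\]
acts on $(A\otimes B)^{\otimes N}$ for every $B$, with $\pi\in\Sym_N$ moving the $i$th copy of $B$ to position $\pi(i)$. By Schur--Weyl duality, its image is the commutant of the operators $(I\otimes U)^{\otimes N}$. An \emph{invariant test} is a sequence $E=(E_N)_{N\ge0}$ with $0\le E_N\le1$ in $\cA_N$. The same test can be run in every dimension.

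Let $x\ge0$, not necessarily normalised. To be given $x$ \emph{at rate $t$} means to receive a Poisson number of copies of $x/\tr x$, with mean $t\tr x$. The acceptance probability is then
\begin{equation}\label{eq:acc}
\acc_x(E)=e^{-t\tr x}\sum_{N\ge0}\frac{t^N}{N!}\tr(E_N\,x^{\otimes N}).
\end{equation}

\subsection{Algorithmic and analytic tools}

\noindent\textbf{Random purification} \cite{TWZ25}. For all $N$ and $D$ there is a channel that maps $\omega^{\otimes N}$, for any state $\omega$ on $\C^D$, to $N$ copies of the pure state with coefficient matrix $\omega^{1/2}V$, averaged over a Haar-random unitary $V$.

\parahead{Lifting} \cite{TWZ25}. Every problem satisfies $\Cop(\cP)=O(\Que(\cP)^2)$, and the same holds for estimation tasks; see \cite[Theorem 1.1 and Section 3]{CWZ25}. This also applies to tuples, since an oracle for $\rho_1\otimes\dots\otimes\rho_a$ is an oracle for each factor.

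\parahead{Eigenvalue estimation} \cite{LC19,GSLW19}. Two queries for $\sigma$ give an exact block encoding of $\sigma$. Phase estimation then approximately measures the observable $\sigma$ on any given state. With $O(1/(\xi\zeta))$ queries, the outcome can be coupled to the ideal outcome so that they differ by at most $\xi$, except with probability $\zeta$.

\parahead{Gaussian matrices} \cite{Ver18}. Let $\Gamma$ have $d$ rows and independent standard complex Gaussian entries. If $f$ is $1$-Lipschitz in Frobenius norm, then $\Pr[f(\Gamma)>\E f(\Gamma)+s]\le e^{-s^2}$. Chevet's inequality gives $\E\|\Gamma X\|\le C(\sqrt d\,\|X\|+\|X\|_2)$ for every fixed $X$.

\parahead{Young diagrams.} Let $P_{N,r}\in\C[\Sym_N]$ be the central projection onto the irreducible representations whose diagrams have at most $r$ rows. We use three facts.
\begin{enumerate}
\item[(Y1)] By the branching rule, restricting such a representation to the permutations of a subset produces only diagrams with at most $r$ rows.
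\item[(Y2)] The element $\sum_{\pi}d^{\,\#\mathrm{cycles}(\pi)}\pi$ acts on the representation with diagram $\mu$ as the scalar $\prod_{(i,j)\in\mu}(d+j-i)$, where $i$ is the row index \cite{Juc74}.
\item[(Y3)] The number of rows observed on $\omega^{\otimes N}$ is distributed as the length of the longest strictly decreasing subsequence in $N$ independent draws from the spectrum of $\omega$; see \cite{OW15}. A union bound gives $\tr((1-P_{N,r})\omega^{\otimes N})\le\binom Nr/r!$.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning a state up to a change of basis}

The upper bound in Theorem~\ref{thm:copies} follows from a learning algorithm whose cost does not depend on $n$. It needs no assumption on the rank of the input.

\begin{lemma}\label{lem:learn}
Let $K\ge1$ be an integer and $0<\epsilon<1$. There is a measurement on $O(a^2K^2/\epsilon^8)$ copies of an arbitrary state $\rho$ on $A\otimes B$ that, with probability at least $0.9$, outputs an operator $\hat\rho$ with $d_K(\hat\rho,\rho)\le\epsilon$.
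\end{lemma}

For its proof we fix a large absolute constant $C_0$ and set
\[
u=\frac{\epsilon}{20},\quad \kappa=\frac{u^2}{80},\quad
t=\Big(\frac{C_0\,aK}{\kappa u^2}\Big)^2,\quad \tau=\frac1{\sqrt t},\quad
r=\lceil5\sqrt t\,\rceil,\quad d=2\Big\lceil\frac{\sqrt t}{\kappa}\Big\rceil.
\]
Both $aKd/t$ and $aK\tau$ are at most $4u^2/C_0$.

\subsection{Tomography in small dimension}
We first treat dimension at most $d$. It will be important that the failure probability is exponentially small in the number of copies.

\begin{lemma}\label{lem:tom}
Let $\dim B'\le d$. There is a measurement with the following property. Given at rate $t$ any $x\ge0$ on $A\otimes B'$ with $\|x\|_{(K)}\le4$, it outputs $\hat\rho$ with $\|\hat\rho-x\|_{(K)}\le9u$, except with probability $e^{-u^2t}$.
\end{lemma}

\begin{proof}
Apply random purification. A Poisson number of copies of a pure state, viewed in bosonic Fock space, is a coherent state with a uniformly random phase. Absorbing this phase into $V$, we hold the coherent state of amplitude $\sqrt t\,x^{1/2}V$. Heterodyne measurement returns $Z=\sqrt t\,x^{1/2}V+\Gamma$, where $\Gamma$ is a standard Gaussian matrix of size at most $ad\times ad$. Output $\hat\rho=ZZ^\dagger/t$.

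We have $\E|\Gamma|_K\le C\sqrt{aKd}\le u\sqrt t$. Hence $|\Gamma|_K\le2u\sqrt t$ except with probability $e^{-u^2t}$. Since $|x^{1/2}V|_K\le2$, inequality \eqref{eq:factor} bounds the error by $8u+4u^2\le9u$.
\end{proof}

\subsection{Removing the dependence on the dimension}
We now prove Lemma~\ref{lem:learn}. The algorithm takes $\rho$ at rate $t$. If $n\le d$, it applies Lemma~\ref{lem:tom}. Otherwise, fix a subspace $B'\subset B$ of dimension $d$ and define a measurement on $N$ copies as follows.
\begin{enumerate}
\item Precede the measurement of Lemma~\ref{lem:tom} by $(I\otimes U)^{\otimes N}$, for a Haar-random unitary $U$ on $B'$. The resulting POVM lies in the image of $\cA_N$.
\item Multiply its elements by $P_{N,r}$. As $r\le d$, the algebra $P_{N,r}\cA_N$ acts faithfully in dimension $d$. We thus obtain positive elements of $\cA_N$ with total $P_{N,r}$.
\item Perform this measurement on $(A\otimes B)^{\otimes N}$, and abort on the outcome $1-P_{N,r}$.
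\end{enumerate}

\parahead{Our approach:} The input need not resemble any $d$-dimensional state closely enough to fool this measurement. We show instead that its outcome probabilities exceed those of a random $d$-dimensional compression by at most a factor $e^{O(\kappa t)}$, in an averaged sense. The failure probability in Lemma~\ref{lem:tom} is small enough to absorb this factor.

\parahead{The compression:} Let $H$ be the span of the eigenvectors of $\rho_B$ with eigenvalues above $\tau$, and let $\Pi$ project onto $H$. Then $\dim H\le\sqrt t\le d/2$. Rotating $B$ changes neither the output distribution nor $d_K(\cdot,\rho)$, so we may assume that $H\subset B'$. Put $d'=d-\dim H\ge\sqrt t/\kappa$.

Let $G_0$ map $H^\perp$ to $B'\cap H^\perp$, with independent complex Gaussian entries of variance $1/d'$, and let it vanish on $H$. Define
\[
G=\Pi+G_0,\qquad c=(1-r/d')^{-1}\le1+12\kappa,\qquad x=c\,G\rho G^\dagger .
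\]
The operator $W=\E(G^\dagger G)^{\otimes N}$ is positive and commutes with $\cA_N$. We claim that
\begin{equation}\label{eq:W}
W\ge c^{-N}P_{N,r}.
\end{equation}
Split $B^{\otimes N}$ into sectors according to the set $J$ of positions lying in $H^\perp$. By Wick's formula, $W$ acts on sector $J$ as $\sum_{\pi\in\Sym_J}(d')^{\#\mathrm{cycles}(\pi)-|J|}\pi$. By (Y2), on each isotypic component of $\Sym_J$ with at most $r$ rows this is a scalar of size at least $(1-r/d')^{|J|}\ge c^{-N}$. The projection onto sector $J$ commutes with $\Sym_J$. So by (Y1), the range of $P_{N,r}$ lies in the sum of these components. This proves \eqref{eq:W}.

\parahead{Correctness:} Let $E_N\le P_{N,r}$ be the POVM element of the event that the algorithm outputs some $\hat\rho$ with $d_K(\hat\rho,\rho)>\epsilon$. By \eqref{eq:W}, and because $G^{\otimes N}$ intertwines the actions of $\cA_N$,
\[
E_N\le c^N E_N^{1/2}WE_N^{1/2}=c^N\,\E\big[(G^\dagger)^{\otimes N}E_N\,G^{\otimes N}\big].
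\]
Substituting in \eqref{eq:acc} and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:dom}
\acc_\rho(E)\le\E\big[e^{t(\tr x-1)}\acc_x(E)\big]
\le\big(\E\,e^{2t(\tr x-1)}\big)^{1/2}\big(\E\acc_x(E)\big)^{1/2}.
\end{equation}

For the first factor, let $p_i\le\tau$ be the eigenvalues of $\rho_B$ on $H^\perp$. Then $\tr(G\rho G^\dagger)-1=\sum_ip_i(Y_i-1)$, where the $Y_i$ are independent averages of $d'$ standard exponential variables. We have $2ctp_i/d'\le4\kappa\le1/2$, and $-\ln(1-s)-s\le s^2$ on $[0,1/2]$. Therefore
\[
\ln\E\,e^{2t(\tr x-1)}\le2t(c-1)+\frac{(2ct)^2\tau}{d'}\le24\kappa t+16\kappa t=\frac{u^2t}{2}.
\]

For the second factor, put $X=\rho^{1/2}$, so that $GX-X=G_0X-\Pi^\perp X$. By \eqref{eq:marg}, $|\Pi^\perp X|_K\le\sqrt{aK\tau}\le u$. By \eqref{eq:marg} and Chevet's inequality,
\[
\E|G_0X|_K\le\sqrt{aK}\ \E\|G_0\rho_B^{1/2}\|\le C\sqrt{aK}\big(\sqrt\tau+1/\sqrt{d'}\big)\le u.
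\]
The function $G_0\mapsto|G_0X|_K$ is $\sqrt\tau$-Lipschitz, because $\|G_0X\|_2^2=\tr(G_0\rho_BG_0^\dagger)\le\tau\|G_0\|_2^2$. So it exceeds $2u$ with probability at most $e^{-u^2d'/\tau}\le e^{-u^2t}$.

Outside this event we have $|GX-X|_K\le3u$. Then \eqref{eq:factor} gives $\|G\rho G^\dagger-\rho\|_{(K)}\le7u$, and hence $\|x-\rho\|_{(K)}\le8u$. The operator $x$ is supported on $A\otimes B'$, so Lemma~\ref{lem:tom} applies to each of its rotations. As $8u+9u\le\epsilon$, we obtain $\acc_x(E)\le e^{-u^2t}$. Altogether $\E\acc_x(E)\le2e^{-u^2t}$, and \eqref{eq:dom} yields
\[
\acc_\rho(E)\le\sqrt2\,e^{-u^2t/4}\le0.01.
\]
Finally, averaging (Y3) over $N$ shows that the algorithm aborts with probability at most $t^r/(r!)^2\le(e^2t/r^2)^r\le0.01$.

\parahead{Complexity:} We have $N\le2t=O(a^2K^2/\epsilon^8)$ except with probability $1/t\le0.01$, and we abort if $N$ is larger. This proves Lemma~\ref{lem:learn}.\qed

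\subsection{Learning a spectrum from purified queries}\label{sec:spec}
In this subsection $a=1$ and $\tau=\epsilon/K$. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho$, and let $\nu_\rho(s)=|\{i:p_i>s\}|$. If $\sigma$ has eigenvalues $q_1\ge q_2\ge\cdots$, then aligning the two eigenbases gives
\begin{equation}\label{eq:count}
d_K(\rho,\sigma)\le K\tau+\sum_i|\max(p_i,\tau)-\max(q_i,\tau)|=\epsilon+\|\nu_\rho-\nu_\sigma\|_{L^1[\tau,1]}.
\end{equation}
It is therefore enough to estimate $\nu_\rho$ within $\epsilon/2$ in $L^1[\tau,1]$.

Measuring the observable $\rho$ on the state $\rho$ returns $p=p_i$ with probability $p_i$. Define $f_p$ on $[\tau,1]$ by $f_p(s)=1/p$ for $s<p$ and $f_p(s)=0$ otherwise. Then $\E f_p=\nu_\rho$ and $f_p(s)\le1/s$. So the average of $R$ independent functions $f_p$ has expected $L^1$ error at most $\ln(1/\tau)/\sqrt R$.

Moreover $\|f_p\|_{L^1}\le1$ and $\|f_p-f_{p'}\|_{L^1}\le2|p-p'|/\tau$. Using eigenvalue estimation with precision $\zeta\tau$ and failure probability $\zeta$ thus adds at most $4\zeta$ to the expected error. Take $\zeta=\epsilon/48$ and $R=\lceil(12\ln(1/\tau)/\epsilon)^2\rceil$. By Markov's inequality, the error is at most $\epsilon/2$ with probability at least $2/3$. The number of queries is $O(K\epsilon^{-5}\log^2(2K/\epsilon))$.

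\subsection{Proving the upper bounds}
It remains to pass from the Ky Fan norm to the gap.

\begin{lemma}\label{lem:convert}
Suppose that the states $\rho,\sigma$ satisfy $\|\rho-\sigma\|_{(K)}\le\xi$ and $\|\rho_A-\sigma_A\|_1\le\xi$. Then there are states $\rho',\sigma'$, within $6\xi$ of $\rho,\sigma$ respectively in trace norm, such that $\dist(\rho',\sigma')\le2\xi/K$.
\end{lemma}

\begin{proof}
Separate the $K$ eigenvalues of largest modulus to write $\rho-\sigma=x_+-x_-+y$. Here $x_\pm\ge0$, $\tr x_++\tr x_-\le\xi$ and $\|y\|\le\xi/K$. It follows that $\|y_A\|_1\le2\xi$. Let $g_\pm$ be the positive and negative parts of $y_A$. The positive operators
\[
\rho+x_-+g_-\otimes I/n\qquad\text{and}\qquad\sigma+x_++g_+\otimes I/n
\]
differ by $y-y_A\otimes I/n$. This difference has norm at most $2\xi/K$ and zero marginal on $A$. The two operators have a common trace in $[1,1+3\xi]$, and we divide by it.
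\end{proof}

Given $0<\Delta\le1$, put $K=\lceil1/\Delta\rceil$ and $\epsilon=\delta/12$. The \emph{canonical tester} runs Lemma~\ref{lem:learn}, and also estimates $\rho_A$ within $\epsilon$ in trace norm from $O(a^2/\epsilon^2)$ further copies \cite{OW16}. Call a state \emph{consistent} if it agrees with both estimates to the stated accuracy. The input is consistent with probability at least $2/3$. By Lemma~\ref{lem:convert} with $\xi=2\epsilon$, any two consistent states are, after rotating one of them, within $\delta$ of a pair at distance less than $\Delta$.

For Theorem~\ref{thm:copies}, take $\Delta=\Delta(\cP^{2\delta})$ and accept if some state of $\cY^\delta$ is consistent. This is correct because $\cY^\delta$ and $\cN^\delta$ cannot both contain a consistent state. For Corollary~\ref{cor:osc}, the values of $F$ on consistent states lie in an interval of length at most $\osc_F(\Delta)+2\delta$, and we output its midpoint. For Theorem~\ref{thm:queries}(ii), define consistency by the estimate of Section~\ref{sec:spec}. By \eqref{eq:count}, two consistent states again satisfy $d_K\le2\epsilon$, and the same argument applies.

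%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}

The following lemma is the quantum form of low-frequency blindness.

\begin{lemma}\label{lem:blind}
Let $0<\Delta\le1$ and $0<\delta<1$. Let $\rho,\sigma$ be states with $\dist(\rho,\sigma)\le\Delta$, and let $\cP$ consist of their two orbits under the unitaries on $B$. Then
\[
\Cop(\cP^\delta)\ge c_1\,\Delta^{-2}\log^{-10}(2/\Delta),\qquad c_1=2^{-O(a/\delta)}.
\]
If $\rho$ commutes with $I\otimes\rho_B$, as it always does for $a=1$, one can take $c_1=\Omega(\delta^9/a^{23})$.
\end{lemma}

We first show that inputs with nearly equal moments are indistinguishable, provided that part of their mass contributes to the first moment only. We then show that a small perturbation can always arrange this.

\subsection{Indistinguishability from moments}
Fix a basis $\alpha_1,\dots,\alpha_{a^2}$ of the Hermitian operators on $A$, and write $x=\sum_j\alpha_j\otimes x_j$. For a word $w\in[a^2]^k$ put $x_w=x_{w_1}\cdots x_{w_k}$. The \emph{moments} of $x$ are
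\begin{equation}\label{eq:mom}
M_k(x)=\sum_{w\in[a^2]^k}\tr(x_w)\,\alpha_{w_1}\otimes\dots\otimes\alpha_{w_k}\ \in\ \mathrm{End}(A^{\otimes k}).
\end{equation}
They are invariant under cyclic shifts of the tensor factors, they add under direct sums, and $M_1(x)=x_A$.

\begin{lemma}\label{lem:compare}
Let $x,x',y\ge0$ have the same register $A$ and arbitrary registers $B$. Let $g\ge\beta I$ act on $A$, where $\beta>0$. Suppose that, for both $v=x$ and $v=x'$,
\[
\sum_{k\ge1}(t/\beta)^k\,\big\|M_k(v)-M_k(y)-\one_{k=1}\,g\big\|_2^2\le\Sigma .
\]
Then at rate $t$ every invariant test satisfies $|\acc_x(E)-\acc_{x'}(E)|\le2\sqrt{e^\Sigma-1}$.
\end{lemma}

\begin{proof}
Let $m=(m_k)_{k\ge1}$ be any sequence of cyclically invariant tensors $m_k\in\mathrm{End}(A^{\otimes k})$, with $m_1$ Hermitian. For $\pi\in\Sym_N$, let $m[\pi]$ be the tensor product that places $m_k$ on each cycle of length $k$, in the order $i,\pi^{-1}(i),\pi^{-2}(i),\dots$. Define linear functionals on $\cA_N$ by
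\[
\varphi_m^N(X\otimes\pi)=e^{-t\tr m_1}\frac{t^N}{N!}\tr(X\,m[\pi]).
\]
Write $\|\varphi_m\|=\sum_N\|\varphi_m^N\|$, using the norm dual to the $C^*$-norm. If $m=M(v)$ with $v\ge0$, then $\sum_N\varphi^N_m(E_N)=\acc_v(E)$. In this case the functionals are positive and $\|\varphi_m\|=1$.

\parahead{Removing a common summand:} For $J\subseteq[N]$, let $\Phi_J:\cA_N\to\cA_{|J|}\otimes\cA_{N-|J|}$ delete all permutations that do not preserve $J$. It is a contraction, since it compresses the regular representation to a subgroup. Expanding $(m+q)[\pi]$ cycle by cycle gives
\[
\varphi_{m+q}^N=\sum_{J\subseteq[N]}\binom N{|J|}^{-1}\big(\varphi_m^{|J|}\otimes\varphi_q^{N-|J|}\big)\circ\Phi_J .
\]
Dual norms are multiplicative under tensor products. Hence, with no positivity assumption on $q$ or $q'$,
\begin{equation}\label{eq:conv}
\|\varphi_{m+q}-\varphi_{m+q'}\|\le\|\varphi_m\|\,\|\varphi_q-\varphi_{q'}\|.
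\end{equation}
We apply this with $m=M(y)$, $q=M(v)-M(y)$ and $q'=(g,0,0,\dots)$.

\parahead{A second-moment bound:} The formula $\mathsf T(X\otimes\pi)=\one_{\pi=\mathrm{id}}\tr X$ defines a positive trace on $\cA_N$. We have $\varphi_q^N(\cdot)=\mathsf T(D_N\,\cdot)$ and $\varphi_{q'}^N(\cdot)=\mathsf T(D'_N\,\cdot)$, where
\[
D_N=e^{-t\tr q_1}\frac{t^N}{N!}\sum_\pi q[\pi]\otimes\pi^{-1},\qquad
D'_N=e^{-t\tr g}\frac{t^N}{N!}\,g^{\otimes N}\otimes\mathrm{id}.
\]
Here $D_N'>0$ and $\sum_N\mathsf T(D_N)=\sum_N\mathsf T(D'_N)=1$. By Cauchy--Schwarz,
\[
\|\varphi_q-\varphi_{q'}\|^2\le\sum_N\mathsf T\big((D_N-D'_N)^\dagger (D_N')^{-1}(D_N-D'_N)\big)
=\sum_N\mathsf T\big(D_N^\dagger (D_N')^{-1}D_N\big)-1.
\]
Put $b_k=\|(g^{-1/2})^{\otimes k}q_k\|_2^2$. Distinct permutations are orthogonal under $\mathsf T$. By the exponential formula for cycles, the last sum equals
\[
e^{t\tr g-2t\tr q_1}\sum_N\frac{t^N}{N!}\sum_{\pi\in\Sym_N}\ \prod_{\text{cycles }o\text{ of }\pi}b_{|o|}
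=\exp\Big(t\tr g-2t\tr q_1+\sum_{k\ge1}\frac{t^kb_k}{k}\Big).
\]
Now $b_1+\tr g-2\tr q_1=\|g^{-1/2}(q_1-g)\|_2^2$, so the exponent is at most $\Sigma$. By \eqref{eq:conv}, both $\varphi_{M(x)}$ and $\varphi_{M(x')}$ are within $\sqrt{e^\Sigma-1}$ of $\varphi_{M(y)+q'}$.
\end{proof}

\subsection{Matching non-commutative moments}
The next lemma says that all moments of a light operator, except the first, can be imitated by a difference of two positive operators of small trace and small dimension.

\begin{lemma}\label{lem:match}
Let $0<\tau\le1/4$ and $0<\eta\le1$, and put $L=\lceil\log(1/\tau)\rceil$ and $\theta=256a^6L^4\tau/\eta$. Suppose that $\ell\ge0$ on $A\otimes B$ has $\tr\ell\le2$ and $\|\ell_B\|\le\tau$. Then there are $z_\pm\ge0$ on spaces $A\otimes B_\pm$ such that
\[
\dim B_++\dim B_-\le\eta/\theta,\qquad \tr z_++\tr z_-\le\eta,
\]
and, for every $k\ge1$,
\[
\big\|M_k(z_+)-M_k(z_-)-\one_{k\ge2}\,M_k(\ell)\big\|_2\le2L\,(2a^4\theta)^k .
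\]
\end{lemma}

\begin{proof}
The moments do not depend on the basis $(\alpha_j)$. Choose it to consist of the projections onto $|i\rangle$, $(|i\rangle+|i'\rangle)/\sqrt2$ and $(|i\rangle+\mathrm i|i'\rangle)/\sqrt2$ for $i<i'$. The dual basis elements of the last two kinds are Pauli matrices on $\mathrm{span}\{|i\rangle,|i'\rangle\}$. The one dual to $|i\rangle\langle i|$ is $|i\rangle\langle i|$ minus half a sum of $2(a-1)$ of these. So all have norm at most $a$. Hence $\|\ell_j\|\le a\tau$ and $\|\ell_j\|_1\le2a$, and
\begin{equation}\label{eq:word}
|\tr\ell_w|\le2a^k\tau^{k-1}\qquad\text{for }|w|=k.
\end{equation}

\parahead{Isolating one word:} Fix a word $w$ of length $k\in[2,L]$ and cube roots of unity $\omega_1,\dots,\omega_k$. In $\C^k$, with indices modulo $k$, define
\[
|v_i\rangle=\tfrac12\big(|i\rangle+\bar\omega_i|i+1\rangle\big),\qquad
z^{w,\omega}_j=\sum_{i:\,w_i=j}|v_i\rangle\langle v_i| .
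\]
These operators are positive and $\sum_jz_j^{w,\omega}\le I$. Let $w'$ also have length $k$, and average $\bar\omega_1\cdots\bar\omega_k\tr z^{w,\omega}_{w'}$ over independent uniform $\omega_i$. Each of the $k$ factors in the trace supplies at most one phase. So a term survives only if it uses each $\frac14\omega_i|i\rangle\langle i+1|$ exactly once, and its trace is non-zero only if they occur in cyclic order. The average is therefore $4^{-k}$ times the number of cyclic shifts taking $w$ to $w'$. By cyclicity of the trace,
\begin{equation}\label{eq:gadget}
\tr\ell_{w'}=\sum_{|w|=k}\E_\omega\Big[\frac{4^k}{k}\,\bar\omega_1\cdots\bar\omega_k\,\tr(\ell_w)\ \tr z^{w,\omega}_{w'}\Big]\qquad\text{for all }|w'|=k.
\end{equation}
Reversing $w'$ conjugates both $\tr\ell_{w'}$ and $\tr z^{w,\omega}_{w'}$. So \eqref{eq:gadget} remains true when each coefficient is replaced by its real part.

\parahead{Isolating one length:} By Markov's polynomial inequality, the coefficient of $s^k$ in a polynomial of degree at most $L$ is at most $(2L^2)^k$ times its maximum modulus on $[0,1]$. By duality, there is a finitely supported signed measure $\mu_k$ on $[0,1]$, of total variation at most $(2L^2)^k$, such that $\int s^{k'}d\mu_k=\one_{k'=k}$ for $0\le k'\le L$.

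In \eqref{eq:gadget}, replace $z^{w,\omega}$ by $s\theta z^{w,\omega}$, integrate against $\theta^{-k}\mu_k$, and sum over $2\le k\le L$. We obtain finitely many real numbers $c_\xi$ and positive tuples $z^\xi$, of dimension $d_\xi\le L$ and with $\sum_jz_j^\xi\le\theta I$, such that
\begin{equation}\label{eq:frac}
\sum_\xi c_\xi\tr z^\xi_w=\one_{|w|\ge2}\tr\ell_w\qquad\text{for }1\le|w|\le L.
\end{equation}
By \eqref{eq:word}, their total weight satisfies
\begin{equation}\label{eq:weight}
\sum_\xi|c_\xi|d_\xi\le\frac2\tau\sum_{k\ge2}\Big(\frac{8a^3L^2\tau}{\theta}\Big)^k\le\frac{256a^6L^4\tau}{\theta^2}=\frac\eta\theta .
\end{equation}

\parahead{Rounding:} We make the $c_\xi$ integers by the method of Beck and Fiala \cite{BF81}. Each $c_\xi$ will stay between its floor and its ceiling, and on this range the total weight is a linear function. Call it the constraint of level $0$. The constraints of level $k$ are the real and imaginary parts of \eqref{eq:frac} for $|w|=k$. The number $n_k$ of constraints of level at most $k$ satisfies $n_k\le1+2ka^{2k}\le2(2a^2)^k$.

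Run stages $k=L,L-1,\dots,0$. In stage $k$, as long as more than $n_k$ coefficients are non-integral, move them in a direction that preserves all constraints of level at most $k$ until one becomes an integer. At the end, round the last non-integral coefficient, if there is one, towards zero. Then \eqref{eq:weight} still holds. After stage $k$, at most $n_k$ coefficients change, each by at most $1$. So the error in \eqref{eq:frac} for a word of length $k\le L$ is at most
\[
n_kL\theta^k\le2L(2a^2\theta)^k.
\]
The same bound holds for $k>L$, since by \eqref{eq:word} and \eqref{eq:weight} the error is then at most $3\theta^k/\tau\le3(2\theta)^k$.

Let $z_+$ be the direct sum of $c_\xi$ copies of $\sum_j\alpha_j\otimes z_j^\xi$ over the positive coefficients. Define $z_-$ likewise from the negative coefficients. The bounds on dimension and trace follow from \eqref{eq:weight}. Summing the errors over the $a^{2k}$ words in \eqref{eq:mom} gives the bound on moments.
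\end{proof}

\subsection{Proving the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Put $\eta=\delta/100$ and $\tau_0=a\Delta/\eta^3$. If $\|\rho-\sigma\|_1\le\delta$, then $\cP^\delta$ cannot be solved at all. So we may assume that $an\Delta>\delta$, which means that
\begin{equation}\label{eq:room}
n>100/(\eta^2\tau_0).
\end{equation}

\parahead{Separating the heavy and light parts:} Let $p_i$ and $|i\rangle$ be the eigenvalues and eigenvectors of $\rho_B$. For a threshold $\tau$, let $\Pi$ project onto those with $p_i>\tau$. The operator $(I\otimes\langle i|)\rho^{1/2}$ has rank at most $a$ and Frobenius norm $\sqrt{p_i}$. Together with \eqref{eq:marg}, this gives
\[
\|\Pi\rho\Pi^\perp\|_1\le\|\Pi\rho^{1/2}\|_1\,\|\rho^{1/2}\Pi^\perp\|\le a\sum_{i:\,p_i>\tau}\sqrt{p_i\tau}.
\]
Summed over all thresholds $\tau=4^j\tau_0$ with $j\ge0$, the right side is at most $2a\sum_ip_i=2a$. So some $\tau\in[\tau_0,4^{4a/\eta}\tau_0]$ satisfies $2\|\Pi\rho\Pi^\perp\|_1\le\eta$. If $\rho$ commutes with $I\otimes\rho_B$, we take $\tau=\tau_0$. We may assume that $\tau\le1/8$, since otherwise the claimed bound is at most one copy for a suitable $c_1$.

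Put $h=\Pi\rho\Pi$, $\ell=\Pi^\perp\rho\Pi^\perp$ and $\ell'=\Pi^\perp\sigma\Pi^\perp$. On $A\otimes B$ the projection $\Pi$ has rank at most $a/\tau$. Hence
\[
\|\rho-h\oplus\ell\|_1\le\eta,\qquad
\|\sigma-h\oplus\ell'\|_1\le\eta+2a\Delta/\tau\le2\eta.
\]
Moreover $\|\ell_B\|$ and $\|\ell'_B\|$ are at most $\tau+a\Delta\le2\tau$.

\parahead{Making room:} By \eqref{eq:room}, the light subspace of $B$ has dimension at least $n/2$. Compress $\ell$ by removing the $\lceil3/\tau\rceil$ eigenvectors of $\ell_B$ with the smallest eigenvalues in this subspace. This removes trace at most $8/(\tau n)\le\eta^2/4$. By the gentle measurement inequality, it changes $\ell$ by at most $\eta$ in trace norm. Do the same for $\ell'$, and keep the names $\ell,\ell'$. The two distances above are now at most $2\eta$ and $3\eta$, so
\[
\|\ell_A-\ell'_A\|_1\le5\eta+a\Delta\le6\eta.
\]

\parahead{Matching the moments:} Let $s=(\ell'_A-\ell_A)_++\eta I/a$ and $s'=(\ell_A-\ell'_A)_++\eta I/a$, each of trace at most $7\eta$. With $e=\lceil1/\tau\rceil$, put
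\[
\tilde\ell=\ell\oplus(s\otimes I_e/e),\qquad\tilde\ell'=\ell'\oplus(s'\otimes I_e/e).
\]
These operators have the same marginal $g\ge\eta I/a$ on $A$. Both satisfy the hypotheses of Lemma~\ref{lem:match} with $2\tau$ in place of $\tau$. Let $z_\pm$ and $z'_\pm$ be the resulting operators, so that $L\le\log(2/\Delta)$ and $\theta=512a^6L^4\tau/\eta$. Define
\[
x=h\oplus\tilde\ell\oplus z_-\oplus z'_+,\qquad
x'=h\oplus\tilde\ell'\oplus z'_-\oplus z_+,\qquad
y=h\oplus z_+\oplus z'_+ .
\]
In each of $x$ and $x'$, the added blocks occupy at most $e+2\eta/\theta\le3/\tau$ dimensions, so we place them in the space freed above. Then $\|x-\rho\|_1$ and $\|x'-\sigma\|_1$ are at most $12\eta$. Thus $x$ and $x'$ have trace at least $1/2$, and their normalisations are within $24\eta\le\delta$ of $\rho$ and $\sigma$.

By construction,
\[
M_k(x)-M_k(y)-\one_{k=1}\,g=\one_{k\ge2}\,M_k(\tilde\ell)+M_k(z_-)-M_k(z_+),
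\]
and similarly for $x'$. Choose
\[
t=\frac{\eta}{4\cdot10^4\,a^9L^2\theta^2}.
\]
Lemma~\ref{lem:compare} applies with $\beta=\eta/a$ and $\Sigma=4L^2\sum_{k\ge1}(10^4L^2)^{-k}\le8\cdot10^{-4}$. So every invariant test has $|\acc_x(E)-\acc_{x'}(E)|\le0.06$.

\parahead{Conclusion:} Suppose that $\cP^\delta$ can be solved with $N_0\le t/100$ copies. Averaging the accepting POVM element over the unitaries on $B$ preserves correctness, and the result lifts to an element of $\cA_{N_0}$ between $0$ and $1$. Apply it to the first $N_0$ copies, and reject if there are fewer. At rate $t$ the mean number of copies is at least $50N_0$, so by Chebyshev's inequality there are too few with probability at most $0.03$. This invariant test has $\acc_x(E)-\acc_{x'}(E)\ge1/3-0.03$, a contradiction. Therefore
\[
\Cop(\cP^\delta)>\frac{t}{100}=\Omega\Big(\frac{\eta^3}{a^{21}L^{10}\tau^2}\Big).
\]
Substituting $\tau\le4^{4a/\eta}\tau_0$, or $\tau=\tau_0$ in the commuting case, completes the proof.
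\end{proof}

The lower bound in Theorem~\ref{thm:copies} follows by taking pairs $\rho\in\cY$, $\sigma\in\cN$ whose distance tends to $\Delta(\cP)$. Lifting then gives Theorem~\ref{thm:queries}(i). For Corollary~\ref{cor:osc}, take a pair attaining $\osc_F(\Delta)$. The values of $F$ on the $\delta$-neighbourhoods of the two orbits are at least $\osc_F(\Delta)-2\delta$ apart. An estimator with error $\frac12\osc_F(\Delta)-2\delta$ therefore distinguishes them.

\subsection{A problem for which purification does not help}
We prove Theorem~\ref{thm:queries}(iii) by counting. Let $D=2n$, and consider the states $\rho_X=(I+X)/D$ with $X$ traceless, Hermitian and of norm at most $1$. Give the traceless Hermitian matrices the isotropic Gaussian measure of variance $1/(CD)$ per coordinate, with $C$ large enough that $\|X\|\le1$ has probability at least $1/2$. Bounding the density by its maximum shows that a Frobenius ball of radius $4u\sqrt D$ has measure at most $(Cu)^{D^2-1}$.

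Fix such an $X'$ and $0<u<1$. If $\|\rho_X-U\rho_{X'}U^\dagger\|_1\le u^2$, then
\[
\|X-UX'U^\dagger\|_2^2\le2\|X-UX'U^\dagger\|_1\le2Du^2 .
\]
The unitaries on $B$ have a $u$-net in operator norm of size at most $(3/u)^{2n^2}$. So all such $X$ lie in that many balls of radius $4u\sqrt D$. Their total measure is at most $(3/u)^{2n^2}(Cu)^{4n^2-1}$, which is below $2^{-n^2-1}$ for a small constant $u$. Choosing greedily, we find $2^{n^2}$ states whose orbits are pairwise more than $u^2$ apart in trace norm. For $\delta\le u^2/5$, every division of these orbits into two classes has $\Delta(\cP^{2\delta})\ge u^2/(5D)$.

Fix an oracle on $\C^D\otimes\C^D$ for each of these states. As in \cite{BBC01}, the acceptance probability of a $T$-query algorithm is a polynomial of degree at most $2T$ in the $2D^4$ real coordinates of the oracle. These polynomials form a space of dimension at most $(2D^4+1)^{2T}$. If this is less than $2^{n^2}$, some non-zero real vector $(c_i)$ is orthogonal to the evaluations of all of them. As the constants are among these polynomials, $(c_i)$ has entries of both signs.

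Put the $i$th orbit in $\cY$ if $c_i>0$ and in $\cN$ otherwise. The acceptance probabilities $f_i$ of a correct algorithm would satisfy $\sum_ic_i(f_i-\frac12)>0$, contradicting orthogonality. Taking the largest such $T$ gives a problem with $\Que(\cP)=\Omega(n^2/\log n)$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to divergences and entropies}\label{sec:apps}

Each lower bound below uses the commuting case of Lemma~\ref{lem:blind} with $\delta=1/\log^2n$. By Fannes' inequality, perturbations of size $O(\delta)$ change entropies by $o(1)$. By lifting, it is enough to prove the lower bounds for copies and the upper bounds for queries.

\begin{proof}[Proof of Corollary~\ref{cor:div}]
Let $Z$ be diagonal and traceless with entries $\pm1$, apart from one zero if $n$ is odd. Consider the pairs $(I/n,(I+\xi Z)/n)$ for $\xi=1$ and for a small constant $\xi=\xi_0$. Their encodings are diagonal and at distance at most $1/n$. By Lemma~\ref{lem:blind} and Section~\ref{sec:models}, distinguishing pairs within $4\delta$ of the two orbits takes $\widetilde\Omega(n^2)$ copies.

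Apply the channel $\omega\mapsto(\omega+I/n)/2$ to both inputs, so that they are at least $I/(2n)$. Each of the four divergences then equals $f(\xi)+o(1)$, where $f(\xi)$ is its value on the distributions $(\frac12,\frac12)$ and $(\frac12+\frac\xi4,\frac12-\frac\xi4)$. For the trace distance, infidelity and Jensen--Shannon divergence this follows from the usual continuity bounds. For the relative entropy, states $\omega,\omega'\ge I/(2n)$ satisfy $\|\log\omega\|\le\log(2n)$ and $\|\ln\omega-\ln\omega'\|_1\le2n\|\omega-\omega'\|_1$. The first bound and Fannes' inequality let us replace the first argument by $I/n$ at cost $o(1)$. The second then lets us replace the other argument at cost $O(\delta)$.

Since $f(\xi)>0$ for $\xi>0$ and $f(\xi)\to0$ as $\xi\to0$, we can choose $\xi_0$ with $f(1)>2\gamma^2f(\xi_0)$ and put $c=f(\xi_0)/2$. A $\gamma$-approximation then distinguishes the two cases.

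For the upper bound, a small constant additive error suffices. It is achieved with $\widetilde O(n)$ queries for trace distance \cite{WZ24}, fidelity \cite{UNWT25} and entropy \cite{GL20}, and hence for the Jensen--Shannon divergence. For the relative entropy it remains to estimate $-\tr(\rho_1\log\rho_2)$. This is the mean of $\log(1/p)$, where $p\in[1/(2n),1]$ is the outcome of measuring the observable $\rho_2$ on $\rho_1$. Eigenvalue estimation gives it with $\widetilde O(n)$ queries.
\end{proof}

\parahead{Conditional entropy of a qubit:} Let $a=2$ and let $n$ be even. Let $\rho$ consist of a Bell pair between $A$ and one qubit of $B$, with the rest of $B$ maximally mixed, and let $\sigma=I/(2n)$. Then $\dist(\rho,\sigma)\le2/n$, while $S(A|B)$ takes its extreme values $-1$ and $1$. So estimating $S(A|B)$ with any fixed error below $1$ needs $\widetilde\Omega(n^2)$ copies and $\widetilde\Omega(n)$ queries. The entropy estimator of \cite{GL20} matches this.

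\parahead{Entropy within a constant factor $\gamma$:} Let $\sigma=I/n$, and let $\rho$ be maximally mixed on $\lfloor n^{1/\gamma^2}/2\rfloor$ dimensions. For large $n$, their entropies differ by a factor greater than $\gamma^2$ even after perturbation, and $\dist(\rho,\sigma)=O(n^{-1/\gamma^2})$. So $\widetilde\Omega(n^{2/\gamma^2})$ copies and $\widetilde\Omega(n^{1/\gamma^2})$ queries are needed.

For states with $S(\rho)\ge1$, the truncation used in \cite{BDKR05,GHS21} matches these bounds when it is combined with a block encoding of $\rho$ itself. Put $\epsilon=1/\log n$, $\gamma'=\gamma/(1+C_\gamma\epsilon)$ and $\beta=(\epsilon/n)^{1/\gamma'^2}$. Let $F=\sum_ip_i\log(1/\max(p_i,\beta))$, where the $p_i$ are the eigenvalues of $\rho$. The inequality $p\log(1/p)\le p\log(n/\epsilon)+\epsilon/n$ gives
\[
F\le S(\rho)\le\gamma'^2F+\epsilon.
\]
Eigenvalue estimation yields $\hat F=F\pm\epsilon$ from $\widetilde O(1/\beta)=\widetilde O(n^{1/\gamma^2})$ queries. For a large enough constant $C_\gamma$, the value $\gamma'\hat F$ is a $\gamma$-approximation of $S(\rho)$.

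%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and outlook}

With $t$ copies one can learn a state, up to a change of basis and a small error in trace norm, to operator-norm resolution about $t^{-1/2}$. Apart from the marginal on the small register, every finer feature can be hidden by a small perturbation. This determines the copy complexity of all tolerant basis-independent problems up to logarithmic factors, and it identifies the spectral problems that have sublinear query algorithms.

Several questions remain. Our general lower bound loses a factor exponential in $a/\delta$ when it separates the heavy and light parts, and we do not know whether this loss is necessary. We have counted only copies and queries, and have not made the canonical tester time-efficient. Theorem~\ref{thm:queries}(iii) shows that the gap alone cannot determine query complexity when $a\ge2$, so a second parameter is needed there. Finally, it would be interesting to treat two large registers with a change of basis on each, which is the setting of general entanglement measures.

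\end{document}
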